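\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}

\begin{document}

\title{A Short Proof of Linear Complexity for Code Distance and Smallest Trapping Sets of LDPC Codes with Bounded Treewidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider an LDPC code of length $n$ whose Tanner graph is given with a tree decomposition of width $k$ having $O(n)$ bags. Peng, Liu, Yan and Wang showed that, for a given $b\ge 0$, the size and the number of the smallest $(a,b)$-trapping sets can be computed in time $O(n(b+1)^24^k)$, with arithmetic at unit cost. We give a short proof of this theorem. The trapping set enumerator is obtained from a product with one factor per edge, and a single update rule evaluates it on any tree decomposition. Keeping two terms for each power of one indeterminate then gives the time bound. Under the same assumptions, a smallest trapping set can be found within the same bound, which removes a factor $(a+1)(b+1)$ from the earlier estimate.
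\end{abstract}

\section{Introduction}

Under iterative decoding, the error rate of a low-density parity-check (LDPC) code \cite{gallager} often stops falling rapidly once the channel is good enough. This error floor is largely attributed to $(a,b)$-trapping sets \cite{richardson}, which are sets of $a$ variable nodes that leave exactly $b$ checks unsatisfied. Since small sets matter most, one is led to the following problem.

\textbf{Problem}: MINIMUM TRAPPING SET

\textbf{Instance}: A Tanner graph $G$ and an integer $b\ge 0$.

\textbf{Question}: How small can an $(a,b)$-trapping set of $G$ be, and how many sets attain this size? Exhibit one of them.

\noindent For $b=0$ the trapping sets are the supports of the nonzero codewords, so the problem asks for the minimum distance and its multiplicity. Vardy \cite{vardy} proved that computing the minimum distance of a binary linear code is NP-hard. McGregor and Milenkovic \cite{mcgregor} proved hardness results for approximating smallest trapping sets.

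Parity problems become tractable on graphs that are close to trees. For fixed treewidth, linear-time algorithms come from general results on monadic second-order logic \cite{courcelle}, at the price of very large constants. Explicit algorithms are known for parity domination \cite{gassner}, for decoding on tree realizations \cite{kashyap}, and for counting the solutions of parity constraints \cite{decolnet}. More recently, dynamic programming over rank decompositions has been used for decoding probabilities \cite{chengpan} and for distances of quantum codes \cite{chengguopan}, with running times polynomial in the input size and exponential in the rank-width.

For MINIMUM TRAPPING SET, Peng, Liu, Yan and Wang \cite[Theorems 1 and 4]{peng} showed that the size and the number can be computed in time $O(n(b+1)^24^k)$, where $n$ is the code length, a tree decomposition of width $k$ with $O(n)$ bags is given, and arithmetic has unit cost. Their proof uses a nice tree decomposition. It verifies two recurrences, one for sizes and one for counts, at each of six types of tree node, first for $b=0$ and again for $b>0$. At a join, the recurrences must correct for nodes and edges counted on both sides, and further cases are needed to exclude the empty set.

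This paper proves the same theorem, under the same assumptions, with one update rule. Two observations remove the cases. First, the enumerator of all trapping sets comes from a product in which each edge occurs once, and a node receives its weight only when it is eliminated. Nothing is counted twice, and correctness reduces to the distributive law. Second, the computation involves no subtraction, so it can be carried out on the two lowest terms of each polynomial. The empty set then needs no attention until the answer is read off. The proof also yields the pathwidth bound of \cite{peng}, and it finds a smallest set in time $O(n(b+1)^24^k)$ instead of $O(n(a+1)(b+1)^34^k)$.

The tools are not new. Our tables are indexed by subsets of a bag, as in \cite{peng}. Elimination by the distributive law is classical \cite{bertele,aji}. Our product of tables is the combination operator of Zhang and Poole \cite{zhangpoole} with addition modulo two as its base operation, and Property~\ref{prop:dist} corresponds to their Proposition~3. Keeping only the best few terms, possibly with a solution attached to each, appears in \cite{flerova,liu}. Our contribution is the formulation of the trapping set problem to which these tools apply directly. The proof below relies on none of the cited results.

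Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:main} proves the theorem and its two corollaries. Section~\ref{sec:example} works through an example, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Trapping Set}

Let $G=(\mathcal{V},\mathcal{E})$ be a Tanner graph. Here $\mathcal{V}=\mathcal{L}\cup\mathcal{R}$, where $\mathcal{L}$ consists of the $n$ variable nodes and $\mathcal{R}$ of the check nodes. For $S\subseteq\mathcal{L}$, write $\Gamma^o(S)$ for the set of checks that have an odd number of neighbors in $S$.

\begin{definition}
An $(a,b)$-trapping set is a nonempty set $S\subseteq\mathcal{L}$ with $|S|=a$ and $|\Gamma^o(S)|=b$. The trapping set enumerator of $G$ is
\[
W(x,y)=\sum_{S\subseteq\mathcal{L}}x^{|S|}y^{|\Gamma^o(S)|}.
\]
\end{definition}

For $a\ge1$, the coefficient of $x^ay^b$ in $W$ is the number of $(a,b)$-trapping sets. The empty set contributes the constant term $1$.

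\subsection{Treewidth}

\begin{definition}
A tree decomposition of $G$ consists of a tree $T$ and bags $B_t\subseteq\mathcal{V}$, $t\in T$, such that
\begin{enumerate}
\item the two ends of each edge of $G$ lie in a common bag;
\item for each $u\in\mathcal{V}$, the vertices $t$ with $u\in B_t$ form a nonempty subtree of $T$.
\end{enumerate}
Its width is $\max_t|B_t|-1$. It is a path decomposition if $T$ is a path. The treewidth and the pathwidth of $G$ are the least widths of a tree decomposition and of a path decomposition, respectively.
\end{definition}

As in \cite{peng}, the input includes a decomposition with $O(n)$ bags, and an arithmetic operation on counts or table indices takes unit time. An LDPC code has $|\mathcal{V}|=O(n)$, and any decomposition can be reduced to at most $|\mathcal{V}|$ bags by merging adjacent bags one of which contains the other. If no decomposition is supplied and the treewidth is bounded by a constant, one of minimum width can be found in linear time \cite{bodlaender}.

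\subsection{Polynomial Operations}

Give each variable node $v$ a bit $s_v\in\{0,1\}$, and give each check node $c$ a commuting symbol $z_c$ subject to $z_c^2=1$. Put $z^I=\prod_{c\in I}z_c$ for $I\subseteq\mathcal{R}$. A \emph{factor} $f$ assigns to each $s\in\{0,1\}^{\mathcal{L}}$ an expression
\[
f(s)=\sum_{I\subseteq\mathcal{R}}f(s,I)\,z^I,
\]
whose \emph{entries} $f(s,I)$ are polynomials in $x,y$ with nonnegative integer coefficients. Factors are added and multiplied separately for each $s$, in the commutative ring defined by the relations $z_c^2=1$. Thus, with $\oplus$ denoting symmetric difference,
\begin{equation}
\label{eq:product}
(fg)(s,I)=\sum_{J}f(s,J)\,g(s,I\oplus J).
\end{equation}
A factor \emph{involves} $v$ if it depends on $s_v$, and it involves $c$ if it contains $z_c$. It is a factor \emph{on} $X\subseteq\mathcal{V}$ if it involves no node outside $X$, and it is then stored as a table of $2^{|X|}$ entries. A product of factors on $X$ is again a factor on $X$.

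\emph{Eliminating} a variable node $v$ or a check node $c$ means applying the operator
\begin{align*}
\Phi_vf&=f|_{s_v=0}+x\,f|_{s_v=1},\\
\Phi_c(f_0+f_1z_c)&=f_0+y\,f_1,
\end{align*}
where $f_0$ and $f_1$ do not involve $c$. The factor $\Phi_uf$ does not involve $u$. These operators commute, because each takes a weighted sum over a different coordinate of the table. We write $\Phi_X$ for the elimination of all nodes of $X$.

Finally, fix $b$. The \emph{truncation} $[P]$ of a polynomial $P=\sum_dP_d(x)y^d$ is obtained by discarding every $P_d$ with $d>b$ and keeping only the two lowest nonzero terms of every other $P_d$ (or all its terms, if it has fewer than two).

\section{Computing the Size and Number of the Smallest Trapping Sets in Codes with Bounded Treewidth}
\label{sec:main}

\subsection{Three Properties of the Operations}

\begin{property}
\label{prop:dist}
If $g$ involves no node of $X$, then $\Phi_X(fg)=(\Phi_Xf)\,g$.
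\end{property}

\begin{proof}
It suffices to eliminate one node. For a variable node $v$, fixing $s_v$ does not change $g$. For a check node $c$, we have $fg=f_0g+(f_1g)z_c$, and neither $f_0g$ nor $f_1g$ involves $c$.
\end{proof}

\begin{property}
\label{prop:enum}
The trapping set enumerator satisfies
\[
W=\Phi_{\mathcal{V}}\prod_{(v,c)\in\mathcal{E}}z_c^{s_v}.
\]
\end{property}

\begin{proof}
If $s$ is the indicator vector of $S$, the product equals $z^{\Gamma^o(S)}$. Eliminating the checks turns this into $y^{|\Gamma^o(S)|}$. Eliminating the variable nodes then sums over all $S$ with weights $x^{|S|}$.
\end{proof}

\begin{property}
\label{prop:trunc}
If $P$ and $Q$ have nonnegative coefficients, then
\[
[P+Q]=\bigl[[P]+[Q]\bigr]\quad\text{and}\quad[PQ]=\bigl[[P][Q]\bigr].
\]
\end{property}

\begin{proof}
A term $x^iy^d$ of $P$ is discarded either because $d>b$ or because $P_d$ has two lower terms. Since nothing cancels, the same reason discards the term $x^iy^d$ of $P+Q$. It also discards the term $x^{i+j}y^{d+e}$ of $PQ$ for every term $x^jy^e$ of $Q$. The same holds with $P$ and $Q$ exchanged. Hence truncating the operands only decreases coefficients that are discarded from the result anyway, and this does not change the truncated result.
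\end{proof}

\subsection{The Size and Number of the Smallest Trapping Sets}

The following theorem contains both Theorem~1 ($b=0$) and Theorem~4 ($b>0$) of \cite{peng}.

\begin{theorem}
\label{thm:main}
Let $G$ be the Tanner graph of an LDPC code of length $n$, given with a tree decomposition of width $k$ having $O(n)$ bags, and let $b\ge0$. In time $O(n(b+1)^24^k)$, with arithmetic at unit cost, one can compute the size and the number of the smallest $(a,b)$-trapping sets of $G$, or report that there are none.
\end{theorem}

\begin{algorithm}[t]
\caption{ENUMERATE$(G,T,(B_t)_{t\in T})$}
\label{alg:main}
Attach to $T$ a new root $r$ with $B_r=\emptyset$\;
Assign each edge of $G$ to one bag containing its ends\;
For each $t$, let $f_t$ be the product of $z_c^{s_v}$ over the edges $(v,c)$ assigned to $B_t$\;
\While{$T$ has a leaf $t\ne r$, with parent $p$}{
$f_p\leftarrow f_p\cdot\Phi_{B_t\setminus B_p}f_t$\;
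Delete $t$ from $T$\;
}
Return $f_r$\;
\end{algorithm}

\begin{proof}
We show that Algorithm~\ref{alg:main} returns $W$, and then run it with truncated entries.

\noindent\textbf{Correctness}: Let $U$ be the union of the bags of the current tree $T$. We claim that each $f_t$ is always a factor on $B_t$, and that
\begin{equation}
\label{eq:invariant}
W=\Phi_U\prod_{t\in T}f_t.
\end{equation}
This holds initially by Property~\ref{prop:enum}. Consider a step that deletes the leaf $t$, and put $D=B_t\setminus B_p$. Every path from $t$ to another vertex of $T$ passes through $p$, so no bag other than $B_t$ meets $D$. By Property~\ref{prop:dist},
\[
\Phi_U\prod_{t'\in T}f_{t'}=\Phi_{U\setminus D}\Bigl((\Phi_Df_t)\prod_{t'\ne t}f_{t'}\Bigr).
\]
Here $\Phi_Df_t$ is a factor on $B_t\cap B_p$, and $U\setminus D$ is the union of the remaining bags. The step therefore preserves the claim. At the end $U=B_r=\emptyset$, and \eqref{eq:invariant} reads $W=f_r$.

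\noindent\textbf{Truncation}: The algorithm only adds and multiplies polynomials with nonnegative coefficients. By Property~\ref{prop:trunc}, it returns $[W]$ if we truncate after every such operation. The coefficient of $y^b$ in $[W]$ consists of the two lowest terms of $W_b(x)$, and at most one of them is constant. If it has a nonconstant term, let $Ax^a$ be the lowest one. Then $a$ is the required size and $A$ is the required number. Otherwise $G$ has no trapping set with exactly $b$ odd checks.

\noindent\textbf{Complexity}: There are $O(n)$ steps. Eliminating a node halves a table, so computing $\Phi_Df_t$ takes $O(2^k)$ additions and multiplications by $x$ or $y$. If $B_p$ has $i$ variable nodes and $j$ checks, the product \eqref{eq:product} takes $2^i4^j\le4^{k+1}$ multiplications and additions. A truncated polynomial has at most $2(b+1)$ terms, so each operation takes time $O((b+1)^2)$. The total is $O(n(b+1)^24^k)$.

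The preparation fits within this bound. One traversal of $T$ finds, for each node of $G$, the highest bag containing it. For an edge, the two bags found for its ends lie on the path from a common bag to the root, so the lower one contains both ends and can be used in line~2. A bag receives $O(k^2)$ edges. Its initial factor is $f_t(s)=z^{I_t(s)}$, where $I_t$ is an $\mathbb{F}_2$-linear map on at most $k+1$ bits. The conversions of table indices between adjacent bags are maps of the same kind. Each such map can be tabulated with one exclusive-or per value, so this work takes time $O(2^k)$ per bag.
\end{proof}

No count in this computation exceeds $2^n$. Indeed, setting $x$, $y$ and all $z_c$ equal to $1$ turns each untruncated $f_t(s)$ into $2^m$, where $m$ is the number of variable nodes eliminated in forming it.

\subsection{Path Decompositions and Finding a Smallest Set}

\begin{corollary}
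\label{cor:path}
If the decomposition in Theorem~\ref{thm:main} is a path decomposition, the time can be reduced to $O(n(b+1)2^k)$.
\end{corollary}

\begin{proof}
Attach $r$ to an end of the path. Each $f_p$ is then multiplied only once, while it still equals $z^{I_p(s)}$. By \eqref{eq:product}, this multiplication merely copies entries of the other factor. A step thus consists of $O(2^k)$ copies, additions and multiplications by $x$ or $y$, each taking time $O(b+1)$.
\end{proof}

\begin{corollary}
\label{cor:find}
Under the assumptions of Theorem~\ref{thm:main} or Corollary~\ref{cor:path}, a smallest $(a,b)$-trapping set, if one exists, can be found within the respective time bound.
\end{corollary}

\begin{proof}
For the analysis, consider an untruncated run in which each $\Phi_v$ uses its own indeterminate $x_v$ in place of $x$. By the same correctness proof, this refined run returns $\sum_S y^{|\Gamma^o(S)|}\prod_{v\in S}x_v$.

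In the actual run, label each stored term $\alpha x^iy^d$ with a monomial $\mu$ of degree $i$ in the $x_v$ such that $\mu y^d$ occurs in the corresponding polynomial of the refined run. The polynomials $1$ and $y$ have label $1$, and the multiplier $x$ in $\Phi_v$ has label $x_v$. A term of a sum takes the label of one contributing term. A term of a product takes the product of the labels of one contributing pair. These labels are valid because nothing cancels. Hence the final term $Ax^ay^b$ has label $\prod_{v\in S}x_v$ for an $(a,b)$-trapping set $S$.

Store the product of two labels different from $1$ as a pair of pointers, and reuse the other label when one of them is $1$. This adds constant time to each operation on terms. The final label unfolds into a binary tree with $a\le n$ leaves, from which $S$ is read in time $O(n)$.
\end{proof}

\section{An Example}
\label{sec:example}

Let $G$ be the cycle $v_1c_1v_2c_2v_3c_3$, a Tanner graph of the repetition code of length three. Abbreviate $s_{v_i}$ to $s_i$ and $z_{c_i}$ to $z_i$. Take a central bag $\{v_1,c_2\}$, adjacent to the root and to the two leaf bags $\{v_1,c_1,v_2,c_2\}$ and $\{v_1,c_3,v_3,c_2\}$.

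The first leaf starts with the factor $z_1^{s_1+s_2}z_2^{s_2}$. Eliminating $c_1$ and $v_2$ gives $1+xyz_2$ for $s_1=0$ and $y+xz_2$ for $s_1=1$. The second leaf gives the same factor by symmetry. The central factor therefore becomes
\[
\begin{cases}
1+x^2y^2+2xyz_2, & s_1=0,\\
x^2+y^2+2xyz_2, & s_1=1.
\end{cases}
\]
Eliminating $c_2$ and $v_1$ yields
\begin{align*}
W&=(1+x^2y^2+2xy^2)+x(x^2+y^2+2xy^2)\\
&=1+x^3+(3x+3x^2)y^2.
\end{align*}
For $b=0$, the two retained terms are $1$ and $x^3$. The first is the empty set, and the second shows that the minimum distance is $3$, attained by one codeword. There is no trapping set for $b=1$. For $b=2$, the smallest trapping sets are the three singletons.

\section{Conclusion}
\label{sec:conclusion}

Given a tree decomposition of width $k$ with $O(n)$ bags, and with arithmetic at unit cost, one elimination rule applied to truncated polynomials computes the size, the number and an example of the smallest $(a,b)$-trapping sets in time $O(n(b+1)^24^k)$. The same argument covers every $b\ge0$, including the minimum distance, and it requires no special form of the decomposition.

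\end{document}
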